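# How much of the threat can superposition certify? Sharp bounds for reconnaissance among many obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reconnaissance and Planning algorithm of Maeda, Watahiki, Okada and Koyama handles $N$ moving obstacles by adding up $N$ single-obstacle threat functions. The sum is safe to plan with, but it can overstate the collision probability by a factor of $N$. We ask whether this loss is inherent in superposition, and show that it is not when the obstacles move independently of each other and of the agent.

For safety certificates that are sums of single-obstacle terms, the optimal worst-case factor is exactly $e/(e-1)$. Terms for pairs of obstacles do not improve it. With terms for $k$ obstacles, the optimal factor is $1+2^{-\Theta(k)}$. These bounds do not depend on $N$, the horizon or the dynamics.

We give a polynomial-time construction for every fixed accuracy. We also give a deterministic construction with factor $2$, at a constant multiple of the cost of the original sum. If the obstacles can respond to the agent, a loss of order $N/k^2$ is unavoidable.

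## 1 Introduction

An agent that moves through a crowd must keep its collision probability below a prescribed level $c$. The joint state space grows exponentially with the number of obstacles, so even evaluating one policy by dynamic programming is out of reach.

Maeda et al. [1] address this with a *reconnaissance* phase. They fix a baseline policy that does not look at the obstacles, and evaluate its *threat function*, the probability of a future collision, against one obstacle at a time. The planner is then given the bound

$$\mathscr T_t(x,y_1,\dots,y_N)\le \sum_{n=1}^N \mathscr T^n_t(x,y_n).\tag{1}$$

The right side is cheap to evaluate. It also satisfies a Bellman inequality, so it can certify other policies, including those that react to every obstacle.

The difficulty is that all collision events share the agent's path. A single bad turn may lead into many obstacles, and (1) charges for each of them. A safe baseline may then look unsafe, and the planner may be left with no certified policy. Correcting the sum with joint collision probabilities does not solve this in general: the intersections of at most $k\le\sqrt N$ events determine their union only within a factor of order $N/k^2$ [2].

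This study asks how accurate a superposition can be if we may choose what is superposed. We keep the two useful features of (1), the additive form and the Bellman inequality, and optimize over everything else. Our constructions charge each trajectory for its *last* collision. Some of them also add a *virtual wall*, whose cost is paid once for all obstacles.

The mathematically closest results are the correlation gap for submodular functions [3, 4] and the approximation of a union of independent events under bounded independence [5]. Both concern a single random experiment. Here one function must satisfy the Bellman inequality at every time and every joint state, and the error must not accumulate over the horizon. To our knowledge, no earlier certificate built from boundedly many obstacles at a time has a multiplicative guarantee independent of $N$.

Our results are as follows.

- The optimal factor is $e/(e-1)\approx1.58$ with one or two obstacles per term, and $1+2^{-\Theta(k)}$ with $k$ obstacles per term (Theorem 2).
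- One clipped Bellman recursion on the agent's own state space reduces the factor $N$ to $2$ (Theorem 5).
- For each fixed $\varepsilon>0$, factor $1+\varepsilon$ is attainable in randomized polynomial time. The output is a valid certificate for every outcome of the randomness (Theorem 8).
- These guarantees fail under the weaker conditional independence that suffices for (1) (Theorem 9).

## 2 Method

### 2.1 Problem formulation and setup

Time runs over $0,\dots,T$, and all state and action sets are finite. The joint state is $s=(x,y_1,\dots,y_N)$, where $x$ belongs to the agent. For each $n$, certain pairs $(x,y_n)$ are *collisions*. Trajectories continue after a collision.

The obstacles $(Y^n_t)_t$ are independent Markov chains. They are unaffected by the agent and independent of its initial state and noise. Their initial states may be fixed or random. The agent's next state depends on its current state and action. The baseline $\eta$ looks only at $(t,x)$, so under $\eta$ the agent's path $X$ is a Markov chain independent of the obstacles. This is the situation of randomly moving obstacles considered in the Jam task of [1].

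We write $P_af(s)$ for the expected value of $f$ at the next state under action $a$, and $Pf(s)$ for its average under $\eta$. Kernels may depend on time, which we suppress in the notation.

Let $\mathscr T_t(s)$ be the probability under $\eta$ of a collision during $[t,T]$, starting from $s$. Let $\mathscr T^n_t(x,y_n)$ be the same probability with only obstacle $n$ present. All functions indexed by $T+1$ are zero. A bar denotes averaging over the law of the obstacles at the given time:

$$\overline f_t(x)=E\,f_t(x,Y^1_t,\dots,Y^N_t).$$

Running times count arithmetic operations and random draws, with the individual kernels given as tables.

### 2.2 Properties of certificates and secure policies

**Definition 1.** A *certificate* is a sequence of functions $U_t(s)\ge0$ such that, for all $t\le T$ and all $s$,

$$U_t(s)\ge1\ \text{ if $s$ contains a collision},\qquad U_t(s)\ge\min\{1,\,PU_{t+1}(s)\}.\tag{2}$$

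It has *order $k$* if it can be written as

$$U_t(s)=\sum_{|I|\le k}u_{t,I}\big(x,(y_n)_{n\in I}\big).$$

This is a time-varying stochastic barrier certificate [6, 7], with the supermartingale condition imposed where $U_t<1$. The sum (1) is a certificate of order one, and $\mathscr T$ is a certificate of order $N$.

Fix tolerances $\xi_t\ge0$. We call a policy $\pi$ *$U$-secure* if, whenever $U_t(s)<1$, its action distribution satisfies

$$E_{a\sim\pi}\,P_aU_{t+1}(s)\le U_t(s)+\xi_t .$$

Such a policy may use all obstacles and the whole history. The baseline is $U$-secure, and so is the greedy policy that minimizes $P_aU_{t+1}$.

**Lemma 1.** *From $(t,s)$, every $U$-secure policy collides with probability at most $U_t(s)+\sum_{j\ge t}\xi_j$. In particular, $U_t\ge\mathscr T_t$.*

A certificate therefore leaves the planner a budget of $c-EU_0(s_0)$ to spend on tolerances. We measure the loss due to superposition by

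$$\rho_k=\sup_{\text{systems}}\ \inf_{U\text{ of order }k}\ \frac{E\,U_0(s_0)}{E\,\mathscr T_0(s_0)} .$$

The supremum covers all $N$, $T$, state spaces, dynamics and baselines with positive threat.

**Theorem 2.** *We have $\rho_1=\rho_2=\dfrac e{e-1}$. For every $k\ge1$,*

$$1+2^{-k-1}\le\rho_k\le1+10\cdot2^{-k/2}.$$

**Corollary 3.** *If the baseline collides with probability at most $(1-1/e)c$, then some certificate of order one defines a nonempty pool of policies that all collide with probability at most $c$.*

With the sum (1), the corresponding hypothesis has $c/N$ in place of $(1-1/e)c$. As in [1], the pool does not depend on the reward. All proofs are in the appendix.

## 3 Reconnaissance with last collisions and virtual walls

All our certificates come from one construction.

A *slot* is a pair $\alpha=(j,n)$ of a time and an obstacle. Slots are ordered lexicographically. Obstacle $n$ *hits* the slot $(j,n)$ if it collides with the agent at time $j$. Let $\ell_\alpha$ be the indicator that obstacle $n$ hits $\alpha$ and no later slot.

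A *weight* for $\alpha=(j,n)$ is a function $Q_\alpha\ge0$ of the paths, from time $j$ onward, of the agent and the obstacles other than $n$. It must equal $1$ whenever none of those obstacles hits a slot after $\alpha$.

A *wall* is a set $D$ of pairs $(t,x)$. Let $A_t$ be the indicator that $(j,X_j)\notin D$ for all $j\ge t$. Define

$$W_t=1-A_t+A_t\sum_{\alpha\ge(t,1)}\ell_\alpha Q_\alpha,\qquad U_t(s)=E_\eta[W_t\mid s_t=s].\tag{3}$$

Conditioning on $s_t=s$ means starting the system at $(t,s)$.

**Lemma 4.** *For any wall and weights, (3) is a certificate. It has order $k$ if each weight is a sum of terms involving the agent and at most $k-1$ obstacles.*

With all weights equal to $1$, the certificate is

$$U^D_t(s)=\mathscr T^D_t(x)+\sum_{n=1}^N\big[\mathscr T^{D,n}_t(x,y_n)-\mathscr T^D_t(x)\big].\tag{4}$$

Here $\mathscr T^D$ is the probability of meeting the wall, and $\mathscr T^{D,n}$ is the probability of meeting the wall or obstacle $n$. The empty wall gives (1). A good wall can be read off from the threat functions that (1) already uses.

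**Algorithm 1 (reconnaissance with a clipped wall)**

1. Evaluate each $\mathscr T^n$.
2. Put $e^n_t=\mathscr T^n_t-P\mathscr T^n_{t+1}$ and $h_t(x)=\sum_n\overline{e}^{\,n}_t(x)$.
3. On the agent's state space, solve $v_t=\min\{1,\ h_t+Pv_{t+1}\}$.
4. Put $D=\{(t,x):v_t(x)=1\}$ and evaluate the terms of (4).
5. Maximize the reward over the $U^D$-secure policies.

**Theorem 5.** *For every $(t,x)$, the wall of Algorithm 1 satisfies*

$$\overline{\mathscr T}_t(x)\le\overline{U}^{D}_t(x)\le v_t(x)\le\min\Big\{2\,\overline{\mathscr T}_t(x),\ \sum_n\overline{\mathscr T}^{\,n}_t(x)\Big\}.$$

*If the obstacle trajectories are deterministic, then $v_t=\overline{\mathscr T}_t$.*

### 3.1 Variants of the reconnaissance step

#### 3.1.1 The optimal factor for single obstacles

A *ghost crowd of intensity $\theta$* contains, independently for each $n$, a Poisson$(\theta)$ number of independent copies of the trajectory $Y^n$. Its wall is the set of $(t,x)$ at which the agent would collide with a ghost. The crowd is sampled once and then held fixed.

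**Theorem 6.** *Let $D$ be the wall of a ghost crowd of intensity $\ln(e-1)$. Then, for every $(t,x)$,*

$$E_D\,\overline{U}^{D}_t(x)\le\frac e{e-1}\,\overline{\mathscr T}_t(x).$$

This variant adapts the Poisson sampling argument of [3].

#### 3.1.2 Several obstacles at a time

The ideal weight is the indicator that no other obstacle hits a later slot. With an empty wall it makes (3) exact, but it involves every obstacle. We replace it by a Selberg sieve weight tuned to the agent's future path. Put $F_r(u)=\sum_{i=0}^r u^i/i!$.

**Theorem 7.** *For each $r\ge2$ there is a certificate of order $2r+1$ with $\overline U_t(x)\le C_r\overline{\mathscr T}_t(x)$ for all $(t,x)$, where*

$$C_r=\int_0^\infty\frac{du}{F_r(u)}\le1+5\cdot2^{-r}.$$

For example, $C_2=\pi/2$. The terms of this certificate are explicit expectations in small subsystems, but we do not claim that they can be computed exactly in polynomial time. The next theorem gives exact computation with a smaller exponent.

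**Theorem 8.** *For each fixed odd $k$, a randomized algorithm outputs tables for a certificate of order $k$ such that, for all $(t,x)$,*

$$E\,\overline U_t(x)\le\big(1+15(5/6)^{k/2}\big)\,\overline{\mathscr T}_t(x).$$

*Its expected running time is polynomial in $N$, $T$ and the sizes of the individual state and action sets. Every possible output is a valid certificate.*

In Theorems 6 and 8, the initial value of each sampled certificate is exactly computable and is at least the true threat. One can therefore repeat the construction and keep the best. By Markov's inequality, each draw has probability at least $\varepsilon/(1+\varepsilon)$ that its excess over the threat is at most $1+\varepsilon$ times the stated mean excess.

#### 3.1.3 Obstacles that respond to the agent

The proof of (1) in [1] allows each obstacle's transition to depend on the agent's state and action. In that generality, no bounded order gives a constant factor.

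**Theorem 9.** *If obstacle transitions may depend on the agent's action, then for all $N,k\ge1$ there is a system in which every certificate of order $k$ satisfies*

$$EU_0(s_0)\ge\tfrac12\big(N/k^2-1\big)\,E\mathscr T_0(s_0).$$

## 4 Examples

We give two examples that can be solved exactly.

**A row of fixed obstacles.** With probability $\varepsilon$, the agent enters a lane that carries it through $N$ immobile point obstacles. Otherwise it meets none. The threat is $\varepsilon$, while (1) gives $N\varepsilon$. Algorithm 1 gives exactly $\varepsilon$. This kind of overcounting can arise when a physical wall is represented by many points, as in [1].

**A corridor.** The agent starts in a corridor and, at each step, leaves it for good with probability $q$. There are $T+1$ obstacles. Obstacle $n$ blocks the corridor only at time $n-1$, and does so with probability $q$.

In the corridor, $v_t=1-(1-q)^{T-t+1}<1$, so the clipped wall is empty. As $T\to\infty$, the initial value of the certificate tends to $1$, while the threat tends to $\sum_{j\ge0}q(1-q)^{2j}=1/(2-q)$. The factor $2$ is therefore sharp for Algorithm 1, and the ghost wall does strictly better when $q$ is small.

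## 5 Conclusion

For independently moving obstacles, the factor $N$ in (1) comes from the choice of summands. Better summands give the optimal factor $e/(e-1)$. In the worst case, $\Theta(\log(1/\varepsilon))$ obstacles per term are necessary and sufficient for factor $1+\varepsilon$.

Our certificates are valid at every joint state. Their accuracy is measured on average over the obstacles' law, against a baseline that does not look at the obstacles. We make no claim that the secure pool contains a reward-optimal policy. The constant in the exponent of $\rho_k-1$ is determined only within a factor of two.

## 6 Appendix

In Sections 6.2–6.5 we fix $(t,x)$, start the agent there, and give the obstacles their unconditional law. Thus $EW_t=\overline U_t(x)$. A subscript $X$ means conditioning on the agent's path. Put

$$p_n=P_X(n\text{ collides during }[t,T]),\qquad \Lambda=\sum_np_n,\qquad p=1-\prod_n(1-p_n).$$

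Then

$$p\ge1-e^{-\Lambda},\qquad Ep=\overline{\mathscr T}_t(x).\tag{5}$$

In a ghost crowd of intensity $\theta$, the number of ghosts that meet $X$ is Poisson$(\theta\Lambda)$. Hence $X$ avoids the crowd's wall with probability $e^{-\theta\Lambda}$.

### 6.1 Proofs of Lemmas 1 and 4

*Lemma 1.* Use backward induction, conditionally on the history. If $U_t(s)\ge1$, there is nothing to prove. Otherwise $s$ contains no collision, and the risk is at most

$$E_{a\sim\pi}P_aU_{t+1}(s)+\sum_{j>t}\xi_j\le U_t(s)+\sum_{j\ge t}\xi_j .$$

Taking $\pi=\eta$ and $\xi=0$ gives $U\ge\mathscr T$. ∎

*Lemma 4.* Clearly $W_t\ge0$. If a collision occurs during $[t,T]$, the last slot hit by any obstacle has $\ell_\alpha Q_\alpha=1$, so $W_t\ge1$. This gives the first condition of (2).

If $(t,x)\in D$, then $U_t(s)=1$. Otherwise $A_t=A_{t+1}$, so $W_t\ge W_{t+1}$. Since $W_{t+1}$ depends only on the trajectory from time $t+1$ onward, the Markov property gives $U_t\ge PU_{t+1}$.

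Finally, the expectation of a term involving the agent and the obstacles in $I$ depends on $s$ only through $x$ and $(y_n)_{n\in I}$. ∎

### 6.2 Proof of Theorem 5

The first inequality is Lemma 1. Let $L_n$ be the last collision time of obstacle $n$ in $[t,T]$, with $L_n=\infty$ if there is none. Then $e^n_j(X_j,Y^n_j)$ is the probability that $L_n=j$, given the joint history up to time $j$.

Let $\zeta$ be any stopping time determined by the agent and the obstacles other than $n$. Since $Y^n$ is independent of $(X,\zeta)$,

$$E\sum_{t\le j<\zeta}\overline e^{\,n}_j(X_j)=E\sum_{t\le j<\zeta}e^n_j(X_j,Y^n_j)=P(L_n<\zeta).\tag{6}$$

Take $\zeta$ to be the first visit to $D$. We have $v=1$ on $D$, and $v_j=h_j+Pv_{j+1}$ off $D$. Unrolling this recursion and using (6),

$$v_t(x)=P(\zeta<\infty)+\sum_nP(L_n<\zeta)\ge P(\zeta<\infty)+\sum_nP(L_n<\infty,\ \zeta=\infty)=\overline U^D_t(x).$$

Next put $\kappa_j=v_j-Pv_{j+1}$. Since $Pv_{j+1}\le1$, we have $0\le\kappa_j\le h_j$. Telescoping gives

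$$v_t(x)=E\sum_{j\ge t}\kappa_j(X_j).\tag{7}$$

By (6) with $\zeta=\infty$, this is at most $\sum_n\overline{\mathscr T}^{\,n}_t(x)$.

For the factor $2$, split (7) at the first collision time $\tau$. By the Markov property, the terms with $j\ge\tau$ contribute

$$E[v_\tau(X_\tau);\ \tau<\infty]\le P(\tau<\infty).$$

Let $\tau_{-n}\ge\tau$ be the first collision time with an obstacle other than $n$. By (6), the terms with $j<\tau$ contribute at most

$$\sum_nE\sum_{t\le j<\tau_{-n}}\overline e^{\,n}_j(X_j)=\sum_nP(L_n<\tau_{-n}).$$

Each of these events implies a collision. They are disjoint, since two of them together would give $L_n<\tau_{-n}\le L_m<\tau_{-m}\le L_n$. Their total probability is thus at most $P(\tau<\infty)=\overline{\mathscr T}_t(x)$.

If the obstacles are deterministic, then $h_j(X_j)=0$ for $j<\tau$, and this second contribution vanishes. ∎

### 6.3 Proofs of Theorem 6 and Corollary 3

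Let $\theta=\ln(e-1)$. Averaging over the obstacles and the ghosts gives $E_XW_t=1+(\Lambda-1)e^{-\theta\Lambda}$. By (5), it suffices to show

$$1+(\Lambda-1)e^{-\theta\Lambda}\le\frac e{e-1}\big(1-e^{-\Lambda}\big).$$

Put $u=\Lambda-1\ge-1$. After subtracting $1$ and multiplying by $e-1$, the claim becomes

$$ue^{-\theta u}\le1-e^{-u}=u\,\varphi(u),\qquad\text{where }\varphi(u)=\int_0^1e^{-wu}\,dw .$$

The function $\ln\varphi(u)+\theta u$ is convex, and it vanishes at $u=-1$ and $u=0$. It is therefore nonpositive on $[-1,0]$ and nonnegative on $[0,\infty)$. In both ranges $u\varphi(u)\ge ue^{-\theta u}$, which proves the theorem.

Now average over the initial state. Some wall satisfies $EU^D_0\le\frac e{e-1}E\mathscr T_0$. Corollary 3 follows from Lemma 1, with any tolerances summing to at most $c-EU_0^D$. ∎

### 6.4 Proof of Theorem 7

**The weights.** Take the empty wall and fix $\alpha=(j,n)$. For each obstacle $m$, let $z_m$ indicate that it hits a slot after $\alpha$, and put $q_m=E_Xz_m$. This expectation uses the unconditional law of $Y^m$, so $q_m$ is a function of $(X_j,\dots,X_T)$ alone. In particular, it does not depend on where or when the system was started.

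If $q_m=1$ for some $m\ne n$, put $Q_\alpha=1-z_m$ for the first such $m$. Otherwise put

$$Q_\alpha=\Big(\frac1G\sum_{I}\prod_{m\in I}\frac{q_m-z_m}{1-q_m}\Big)^2,\qquad G=\sum_I\prod_{m\in I}\frac{q_m}{1-q_m},$$

where $I$ ranges over the sets of at most $r$ obstacles other than $n$.

In both cases $Q_\alpha\ge0$, and $Q_\alpha=1$ when $z_m=0$ for all $m\ne n$. Its degree in the $z_m$ is at most $2r$. Lemma 4 therefore gives a certificate of order $2r+1$.

In the second case, the products $\prod_{m\in I}(q_m-z_m)$ are orthogonal given $X$, with second moments $\prod_{m\in I}q_m(1-q_m)$. Hence $E_XQ_\alpha=1/G$.

**The cost of one slot.** Define, with values in $[0,\infty]$,

$$a_\alpha=-\ln P_X(\text{no slot}>\alpha\text{ is hit}),\qquad b_\alpha=-\ln P_X(\text{no slot}\ge\alpha\text{ is hit}).$$

If $a_\alpha=\infty$, then some $q_m$ equals $1$. Either $\ell_\alpha$ or $Q_\alpha$ then vanishes almost surely, and the slot costs nothing. Otherwise we claim

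$$E_X[\ell_\alpha Q_\alpha]\le\int_{a_\alpha}^{b_\alpha}\frac{du}{F_r(u)}.\tag{8}$$

Put $w_m=-\ln(1-q_m)$, so that $a_\alpha=\sum_mw_m$ and $G=\sum_I\prod_{m\in I}(e^{w_m}-1)$. Thus $G$ is the sum of those monomials in the expansion of $\exp(\sum_{m\ne n}w_m)$ that involve at most $r$ variables. These include all monomials of degree at most $r$, so

$$G\ge F_r(a_\alpha-w_n).$$

Only obstacle $n$ can hit $\alpha$, so $E_X\ell_\alpha=e^{-w_n}(1-e^{-(b_\alpha-a_\alpha)})$. Given $X$, the variables $\ell_\alpha$ and $Q_\alpha$ are independent. Therefore

$$E_X[\ell_\alpha Q_\alpha]\le\int_0^{b_\alpha-a_\alpha}\frac{du}{e^{w_n+u}F_r(a_\alpha-w_n)}.$$

Since $F_r'\le F_r$, we have $F_r(a+w)\le e^wF_r(a)$ for $a,w\ge0$. The denominator is thus at least $F_r(a_\alpha+u)$, which proves (8).

**Summing over slots.** The intervals $[a_\alpha,b_\alpha)$ for $\alpha\ge(t,1)$ are disjoint and lie in $[0,B)$, where $1-e^{-B}=p$. The function $e^u/F_r(u)$ is nondecreasing. Its mean under the exponential law conditioned on $[0,B)$ is therefore at most its unconditional mean $C_r$. Hence

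$$E_XW_t\le\int_0^B\frac{e^u}{F_r(u)}\,e^{-u}\,du\le C_r(1-e^{-B})=C_r\,p .$$

Averaging over $X$ gives $\overline U_t(x)\le C_r\overline{\mathscr T}_t(x)$.

**The constant.** Write $C_r-1=\int_0^\infty(1/F_r(u)-e^{-u})\,du$. If $Z_u$ is Poisson$(u)$, the integrand equals $e^{-u}P(Z_u>r)/P(Z_u\le r)$.

For $u\le r$ the denominator is at least $1/2$, because $r$ is a median of $Z_r$. This range contributes at most

$$2\int_0^\infty e^{-u}P(Z_u>r)\,du=2\sum_{i>r}2^{-i-1}=2^{-r}.$$

For $u>r$ the integrand is at most $r!/u^r$. Since $r!/r^r\le2^{1-r}$, this range contributes at most $\frac r{r-1}\cdot\frac{r!}{r^r}\le4\cdot2^{-r}$. ∎

### 6.5 Proof of Theorem 8

**Construction.** Put $\delta=(5/6)^{k/2}$, and let $D$ be the wall of a ghost crowd of intensity $\delta$. Sample a second, independent crowd of intensity $5$, whose members we call *markers*. A marker copied from obstacle $m$ hits the slot $(i,m)$ if it collides with the agent at time $i$.

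Fix $\alpha=(j,n)$, and ignore obstacle $n$ and its markers. Let $\sigma_\alpha$ be the first slot by which at least $k$ distinct markers have hit slots after $\alpha$. Put $\sigma_\alpha=\infty$ if there is no such slot. Let $M_\alpha$ be the number of real obstacles that hit a slot in $(\alpha,\sigma_\alpha]$. Define

$$Q_\alpha=\sum_{i=0}^{k-1}(-1)^i\binom{M_\alpha}i .$$

This equals $1$ if $M_\alpha=0$. Since $k$ is odd, it otherwise equals $\binom{M_\alpha-1}{k-1}$, which lies between $0$ and $\binom{M_\alpha}k$. Moreover,

$$Q_\alpha=\sum_{|J|<k,\ n\notin J}(-1)^{|J|}\,\mathbf 1\{\text{each }m\in J\text{ hits a slot in }(\alpha,\sigma_\alpha]\}.\tag{9}$$

Once the markers are fixed, $\sigma_\alpha$ depends only on the agent's path from time $j$ onward. Lemma 4 thus gives a certificate of order $k$ for every draw of the two crowds.

**Accuracy.** We have

$$Q_\alpha\le\mathbf 1\{\text{no obstacle }m\ne n\text{ hits after }\alpha\}+R_\alpha,\qquad R_\alpha=\mathbf 1\{\sigma_\alpha<\infty,\ M_\alpha=0\}+\binom{M_\alpha}k .$$

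Condition on $X$. Let $\lambda(\beta)$ be the expected number of obstacles $m\ne n$ that hit a slot in $(\alpha,\beta]$. It increases by at most $1$ per slot.

The numbers of markers whose first hit after $\alpha$ falls in each slot are independent Poisson variables. Their means are five times the increments of $\lambda$. We may therefore realize $\sigma_\alpha$ as the first $\beta$ with $\lambda(\beta)\ge\Gamma$, where $\Gamma$ is the $k$-th arrival time of a Poisson process of rate $5$. Then $\lambda(\sigma_\alpha)\le\Gamma+1$ always, and $\lambda(\sigma_\alpha)\ge\Gamma$ when $\sigma_\alpha<\infty$.

Given $\Gamma$, the count $M_\alpha$ is a sum of independent indicators with total mean $\lambda(\sigma_\alpha)$. Using $Ee^{u\Gamma}=(5/(5-u))^k$, we obtain

$$P_X(\sigma_\alpha<\infty,\ M_\alpha=0)\le Ee^{-\Gamma}=(5/6)^k,$$

$$E_X\binom{M_\alpha}k\le\frac{E(\Gamma+1)^k}{k!}\le(2/5)^k\,Ee^{5(\Gamma+1)/2}=e^{5/2}(4/5)^k .$$

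So $E_XR_\alpha\le14\delta^2$.

Given $X$, the variable $R_\alpha$ is independent of $\ell_\alpha$, and the wall is independent of the obstacles and markers. Summing over $\alpha\ge(t,1)$, we have $\sum_\alpha E_X\ell_\alpha=\Lambda$. Also, $\sum_\alpha\ell_\alpha\mathbf 1\{\text{no other obstacle hits after }\alpha\}$ is the indicator of a collision. It follows that

$$E_XW_t\le p+(1-p)(1-e^{-\delta\Lambda})+14\delta^2\Lambda e^{-\delta\Lambda}.$$

Now use $ue^{-u}\le1-e^{-u}$ and (5). The second term is at most $\delta\Lambda e^{-\Lambda}\le\delta p$. The third is at most $14\delta(1-e^{-\delta\Lambda})\le14\delta p$. Hence $E_XW_t\le(1+15\delta)p$, and we average over $X$.

**Running time.** By (3) and (9), $U_t-\mathscr T_t^D$ is a signed sum of $O((T+1)N^k)$ probabilities, one for each pair $(\alpha,J)$.

Each event can be decided by reading the path of the agent and the obstacles in $\{n\}\cup J$, slot by slot. Reject if the agent meets the wall, if $n$ misses $\alpha$, or if $n$ hits a later slot. Otherwise it suffices to remember whether $\sigma_\alpha$ has passed, the fewer than $k$ markers met since $\alpha$ while it has not, and which members of $J$ have hit in the window.

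With $g$ markers, this memory has $O(2^k(g+1)^k)$ states. Backward induction on its product with the subsystem gives the probability from every starting time and state. Since $g$ is Poisson$(5N)$, the expected time is polynomial for fixed $k$. ∎

### 6.6 Proof of Theorem 2

**Upper bounds.** Theorem 6 gives $\rho_k\le e/(e-1)$ for all $k$. This is below $1+10\cdot2^{-k/2}$ when $k\le4$. For $k\ge5$, apply Theorem 7 with $r=\lfloor(k-1)/2\rfloor\ge k/2-1$.

**Lower bounds.** Take $T=1$ and an agent with one state. Each obstacle starts in the harmless state $0$ and moves to the colliding state $1$ with probability $q$. Let $\mu$ be any law on $\{0,1\}^N$ with the same $k$-wise marginals as this product law. For a certificate of order $k$ we have $EU_1=E_\mu U_1$, so (2) gives

$$U_0(s_0)\ge\min\{1,E_\mu U_1\}\ge\mu(y\ne0).$$

For general $k$, take $N=k+1$ and $q=1/2$, and let $\mu$ be uniform on the vectors of odd weight. Then $U_0(s_0)\ge1$, while the threat is $1-2^{-k-1}$. So $\rho_k\ge1+2^{-k-1}$.

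For $k=2$, take $q=1/N$. Let $\mu$ give mass $q^2$ to the all-ones vector, mass $q-q^2$ to each unit vector, and the remaining mass $q-q^2$ to zero. This law has the required pairwise marginals. The ratio is at least

$$\frac{1-q+q^2}{1-(1-q)^N},$$

which tends to $e/(e-1)$ as $N\to\infty$. Hence $\rho_1\ge\rho_2\ge e/(e-1)$. ∎

The same ratios occur when accidents are rare. It suffices to prepend a step in which the agent enters this system with probability $\varepsilon$ and is otherwise safe forever.

### 6.7 Proof of Theorem 9

We use the Ehlich–Zeller and Rivlin–Cheney inequality in the form given in [8]. Suppose a real polynomial $f$ satisfies $0\le f(m)\le b$ for $m=0,\dots,N$, and $|f'|\ge\gamma$ somewhere on $[0,N]$. Then $(\deg f)^2\ge\gamma N/(\gamma+b)$.

Let $\mathcal F$ be the convex set of polynomials of degree at most $k$ with $0\le f(0)\le1/2$ and $f(m)\ge1$ for $m=1,\dots,N$. Taking $\gamma=1/2$ shows that every $f\in\mathcal F$ satisfies

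$$\max_{1\le m\le N}f(m)\ge H:=\tfrac12(N/k^2-1).$$

By the minimax theorem, some law $\nu$ on $\{1,\dots,N\}$ has $E_\nu f\ge H$ for all $f\in\mathcal F$.

Take $T=1$ and an agent with one state, whose actions are the subsets of the obstacles. Each obstacle starts in a harmless state, and moves to a colliding state exactly when it belongs to the chosen subset. Put $\varepsilon=1/(2N)$. With probability $1-\varepsilon$, the baseline chooses the empty set. Otherwise it draws $m$ from $\nu$ and chooses a uniform subset of size $m$. Its threat is $\varepsilon$.

Let $U$ have order $k$. Then $U_1$ is a polynomial of degree at most $k$ in the collision indicators. Its average over subsets of size $m$ is a polynomial $f(m)$ of degree at most $k$, with $f(0)\ge0$ and $f(m)\ge1$ for $m\ge1$. By (2),

$$U_0(s_0)\ge\min\{1,\ (1-\varepsilon)f(0)+\varepsilon E_\nu f\}.$$

Note that $\varepsilon H\le1/4$. If $f(0)>1/2$, the right side is at least $1/4$. Otherwise $f\in\mathcal F$, and the right side is at least $\varepsilon H$. ∎

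### 6.8 Related works

**Collision bounds.** Boole's inequality is standard in chance-constrained planning [9]. Patil and Tanaka [10] replace it by second-order inequalities over time steps and demonstrate the improvement numerically. Sampling methods such as that of Karp, Luby and Madras [11] estimate the probability of a union by charging each outcome to one canonical event, as (3) does. They return a statistical estimate, not a function satisfying (2).

**Certificates.** Barrier certificates for stochastic systems are developed in [6]. Mazouz, Laurenti and Lahijanian [7] give time-varying certificates for deterministic moving obstacles, and treat random obstacles on the joint state space. Sums of local basis functions are standard for factored MDPs [12]. The classical guarantees for approximate linear programming depend on how well the basis approximates the value function in a weighted supremum norm [13], whereas Theorem 2 needs no approximation hypothesis. The function $\min\{1,U\}$ is also an inductive upper bound of the kind used by the shields of [14].

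**Origins of the techniques.** Expression (4), a base value plus marginal values, is the form used by Calinescu, Chekuri, Pál and Vondrák [3] for submodular functions. Their Poisson argument underlies Theorem 6, and its constant is the correlation gap [4]. The weights of Section 6.4 are Selberg's [15]. Truncated inclusion–exclusion on a subfamily of suitable total probability is the idea of [5], and our markers select that subfamily with bounded memory. Last-exit decompositions are classical, and Benjamini, Pemantle and Peres [16] estimate the hitting probability of a single chain within a factor of $2$ by a capacity. The distributions in Section 6.6 are standard, and Theorem 9 transfers the obstruction of [2, 8] to certificates.

## References

[1] S. Maeda, H. Watahiki, S. Okada, M. Koyama. Reconnaissance and Planning algorithm for constrained MDP. arXiv:1909.09540, 2019.

[2] N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

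[3] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.

[4] S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

[5] G. Even, O. Goldreich, M. Luby, N. Nisan, B. Veličković. Approximations of general independent distributions. *STOC*, 1992.

[6] S. Prajna, A. Jadbabaie, G. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Transactions on Automatic Control*, 2007.

[7] R. Mazouz, L. Laurenti, M. Lahijanian. Stochastic barrier certificates in the presence of dynamic obstacles. arXiv:2604.20208, 2026.

[8] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[9] L. Blackmore, M. Ono, B. Williams. Chance-constrained optimal path planning with obstacles. *IEEE Transactions on Robotics*, 2011.

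[10] A. Patil, T. Tanaka. Upper and lower bounds for end-to-end risks in stochastic robot navigation. arXiv:2110.15879, 2021.

[11] R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 1989.

[12] C. Guestrin, D. Koller, R. Parr, S. Venkataraman. Efficient solution algorithms for factored MDPs. *JAIR*, 2003.

[13] D. de Farias, B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.

[14] E. Hamel-De le Court, F. Belardinelli, A. Goodall. Probabilistic shielding for safe reinforcement learning. arXiv:2503.07671, 2025.

[15] A. Selberg. On an elementary method in the theory of primes. *Norske Vid. Selsk. Forh.*, 1947.

[16] I. Benjamini, R. Pemantle, Y. Peres. Martin capacity for Markov chains. *Annals of Probability*, 1995.
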